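\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Th}{\mathrm{TH}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}{Open Problem}

\begin{document}
\title{When Noise Costs Less Than $\log n$:\\ Noisy Query Bounds from Certificate Complexity and DNF Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the noisy query model, each query to one of $n$ input bits is answered incorrectly with a fixed, known probability $p\in(0,1/2)$, independently of the other queries. Every function can be computed with $O(n\log n)$ such queries, and recent work gives general conditions under which the logarithmic factor is necessary. We give general conditions under which it is not.

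First, every total Boolean function with $0$- and $1$-certificate complexities at most $a$ and $b$ can be computed with bounded error using $O(n\log(1+ab/n))$ noisy queries. In particular, the classical decision tree bound $ab$ survives noise up to a constant factor. For all $1\le a,b\le n$, some such function requires this many queries.

Second, every DNF with $M\ge3$ terms, of any width, can be evaluated with error $\delta\le1/3$ using
\[
\frac{n\log\frac{\log M}{\delta}}{(1-2p)\log\frac{1-p}{p}}+O(n)
\]
noisy queries in expectation. The leading term is optimal when $M\le 2^n$ and $\delta=o(1)$. Polynomial-size DNFs therefore need only $O(n\log\log n)$ queries, where the bound of [Kenyon and King, RSA 1994] gives $O(n\log n)$. The saving ends at depth two: we exhibit a monotone depth-three formula of size $O(n^{3/2})$ that requires $\Omega(n\log n)$ noisy queries.

Third, if a function has both a DNF and a CNF of size $M$, then its noisy query complexity exceeds its deterministic query complexity by a factor of at most $O(\log\log M)$.

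The upper bounds concern queries only. They are proved by a Bayesian potential argument and the minimax principle, and we do not bound running time.
\end{abstract}

\section{Introduction}

An algorithm that reads unreliable data can protect itself by repeating every read. In the noisy query model of Feige, Raghavan, Peleg and Upfal \cite{FRPU94}, each answer is flipped independently with a fixed probability $p\in(0,1/2)$, and repetition computes any function of $n$ bits with $O(n\log n)$ queries. The basic question about the model is which functions need the extra logarithm. Parity and Majority do, while OR does not \cite{FRPU94}.

Much is now known about lower bounds. Almost all functions need $\Omega(n\log n)$ queries \cite{RS91,EP98}. Gu, Li and Xu \cite{GLX25} asked for an understanding of general functions and proved that the logarithm is necessary for every function of linear total influence and for Graph Connectivity. Building on \cite{WGZW24}, they also found the leading constant for all threshold functions. They later derived a general lower bound from the degrees of subgraphs of the sensitivity graph \cite{GLX26}.

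Less is known about upper bounds. Constant-depth formulas can be evaluated gate by gate, at a cost proportional to their number of leaves (see also \cite{New09}). The main general result is due to Kenyon and King \cite{KK94}: a DNF or CNF of width $k$ can be evaluated with error $\delta$ using $O(n\log(k/\delta))$ queries. This improves on repetition only when the width is $n^{o(1)}$. We prove upper bounds that apply at every width.

Let $\N_\delta(f)$ be the least worst-case expected number of noisy queries needed to compute $f$ with error at most $\delta$ on every input, and let $\N(f)=\N_{1/3}(f)$. The algorithm knows $p$, and its computation is unrestricted. Logarithms are natural, hidden constants depend only on $p$, and we always assume $0<\delta\le1/3$. We write
\[
D_p=(1-2p)\log\frac{1-p}{p}
\]
for the Kullback--Leibler divergence between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(1-p)$.

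\subsection{Certificates}

A certificate for an input $x$ is a set of coordinates whose values in $x$ force the value of $f$. Let $\C_c(f)$ be the maximum, over $x\in f^{-1}(c)$, of the size of a smallest certificate for $x$. A classical theorem states that the deterministic query complexity of a total function satisfies $\D(f)\le\C_0(f)\C_1(f)$ (see \cite{BdW02}). Together with the trivial bound, this gives $\D(f)\le\min\{n,\C_0(f)\C_1(f)\}$. Our first result is the noisy counterpart of this inequality.

\begin{theorem}[Certificate complexity]\label{thm:cert}
Every $f:\{0,1\}^n\to\{0,1\}$ satisfies
\[
\N(f)=O\!\left(n\log\left(1+\frac{\C_0(f)\C_1(f)}{n}\right)\right).
\]
Conversely, for all integers $1\le a,b\le n$ there is such an $f$ with $\C_0(f)\le a$, $\C_1(f)\le b$ and $\N(f)=\Omega(n\log(1+ab/n))$.
\end{theorem}

In particular $\N(f)=O(\C_0(f)\C_1(f))$. When both certificate complexities are $\sqrt n$, repetition and \cite{KK94} give $O(n\log n)$, and Theorem~\ref{thm:cert} gives $O(n)$.

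The upper bound is a case of a theorem that allows fractional certificates, partial functions and arbitrary outputs.

\begin{definition}\label{def:pair}
Let $f$ be a function on $X\subseteq\{0,1\}^n$. Two maps $u,v:X\to\mathbb{R}_{\ge0}^n$ form a \emph{separating pair} for $f$ if
\[
\sum_{i:\,x_i\ne y_i}\bigl(u_i(x)v_i(y)+u_i(y)v_i(x)\bigr)\ge1
\qquad\text{whenever } f(x)\ne f(y).
\]
The \emph{weight} of the pair is $\max_x\|u(x)\|_1\cdot\max_y\|v(y)\|_1$.
\end{definition}

\begin{theorem}[General upper bound]\label{thm:general}
If $f$ has a separating pair of weight $B$, then
\[
\N_\delta(f)\le\frac{n}{D_p}\log\left(1+\frac{B}{n\delta}\right)+O(n)
\qquad\text{and}\qquad
\N(f)=O(B).
\]
\end{theorem}

A DNF of width $k$ has a pair of weight at most $kn$: let $u(x)$ indicate the variables of a satisfied term, if there is one, and let $v\equiv1$. This recovers \cite{KK94} in the form $n\log(k/\delta)/D_p+O(n)$. The threshold lower bound of \cite{WGZW24,GLX25} shows that the constant $1/D_p$ cannot be improved.

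Conditions close to Definition~\ref{def:pair} have been studied without noise. They define the expectational certificate complexity of Jain et al.\ \cite{JKK20} and the measure $\mathsf{maxPI}$ of Laplante, Lee and Szegedy \cite{LLS06}. The square of either measure is an admissible value of $B$.

\subsection{DNFs and depth-three circuits}

Our second result shows that certificates may be long, provided that there are few of them on one side.

\begin{theorem}[DNF size]\label{thm:dnf}
If $f:\{0,1\}^n\to\{0,1\}$ has a DNF with at most $M$ terms or a CNF with at most $M$ clauses, where $M\ge3$, then
\[
\N_\delta(f)\le\frac{n}{D_p}\log\frac{\log M}{\delta}+O(n).
\]
Conversely, if $3\le M\le2^n$ and $\delta=o(1)$, then some such $f$ has $\N_\delta(f)\ge(1-o(1))\frac{n}{D_p}\log\frac{\log M}{\delta}$.
\end{theorem}

For example, suppose that $n$ known sets lie in a universe of polynomial size and that we can test noisily whether each set is available. Then $O(n\log\log n)$ tests decide whether the available sets cover the universe. To our knowledge, no $o(n\log n)$ bound was known for general polynomial-size DNFs. Under the uniform distribution one could discard the wide terms and apply \cite{KK94}, but the theorem requires correctness on every input.

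Theorems~\ref{thm:cert} and~\ref{thm:dnf} give two necessary conditions for maximal noisy complexity. A total Boolean function with $\N(f)=\Omega(n\log n)$ must have $\C_0(f)\C_1(f)\ge n^{1+\Omega(1)}$, and all its DNFs and CNFs must have size $2^{n^{\Omega(1)}}$.

The standard hard examples, Parity, Majority and Connectivity, all lie outside $\mathsf{AC}^0$. One might therefore expect Theorem~\ref{thm:dnf} to extend to every constant depth. It fails at depth three.

\begin{theorem}[Depth three]\label{thm:three}
Let $n$ be sufficiently large and $2\le k\le n\le M\le2^n$. The maximum of $\N(f)$ over depth-three AND/OR circuits on $n$ variables with top fan-in at most $k$ and middle fan-in at most $M$ is
\[
\Theta(n\log k+n\log\log M).
\]
Moreover, an explicit monotone depth-three formula of size $O(n^{3/2})$ has $\N(f)=\Omega(n\log n)$.
\end{theorem}

The largest noisy query complexity of a polynomial-size circuit is thus $\Theta(n)$ at depth one \cite{FRPU94}, $\Theta(n\log\log n)$ at depth two, and $\Theta(n\log n)$ at every larger depth.

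\subsection{Decision trees}

When $\D(f)$ is much smaller than $n$, the natural benchmark is the repetition bound $O(\D(f)\log\D(f))$. We improve it for functions that have few certificates on both sides.

\begin{theorem}[Overhead of noise]\label{thm:tree}
Let $f$ be defined on all of $\{0,1\}^n$. Suppose that the cube is covered by at most $M$ subcubes, $M\ge3$, on each of which $f$ is constant. Then
\[
\N_\delta(f)\le\frac{\D(f)}{D_p}\log\frac{\log M}{\delta}+O(\D(f)).
\]
\end{theorem}

One can take $M$ to be the DNF size plus the CNF size, or the number of leaves of any decision tree for $f$, whatever its depth. A tree of depth $\D(f)$ has at most $2^{\D(f)}$ leaves, so the theorem always implies the repetition bound.

\begin{open}
Can $\D(f)$ be replaced by $O(\R(f))$ in Theorem~\ref{thm:tree}, where $\R(f)$ is the randomized query complexity?
\end{open}

\begin{open}
Can an $M$-term DNF be evaluated with $O(n\log\log M)$ noisy queries in time polynomial in $n$ and $M$?
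\end{open}

\section{Technical overview}

\subsection{Proof overview for certificates}

By the minimax principle, we may assume that the input $x$ has a known prior. The algorithm maintains the posterior, as is customary in sequential testing and noisy search \cite{Che59,BH08}. At the end it draws $y$ from the posterior and outputs $f(y)$.

Given the answers, $x$ and $y$ are independent and identically distributed. A separating pair therefore bounds the error probability by a sum of products $s_{i,b}^2=U_{i,b}V_{i,1-b}$. Here $U_{i,b}$ is the posterior $u_i$-weight of the inputs with $x_i=b$, and $V_{i,1-b}$ is the posterior $v_i$-weight of the other inputs. The algorithm queries any coordinate with a large product.

The difficulty is that a product that has become small can grow again when other coordinates are queried. We show that this growth is controlled by nonnegative martingales. Each contributes only a constant, in expectation, to the logarithm of the product over the entire run. Coordinate $i$ therefore costs about $\log(ns_{i,b}^2/\delta)/D_p$ queries, with $s_{i,b}$ evaluated at the \emph{prior}. Cauchy--Schwarz gives $\sum s_{i,b}\le\sqrt B$, and concavity finishes the proof.

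\subsection{Proof overview for DNFs and decision trees}

For a DNF, $\sum s_{i,b}^2$ is the expected number of literals in the term satisfied by $x$ that are violated by an independent sample $y$. At the prior this can be of order $n$. We reduce it by a preliminary pass that spends $O(1)$ expected queries on each coordinate.

If a literal may belong to the satisfied term and may also be false, then testing it reveals information about the identity of that term. There are only about $\log M$ nats of such information, as in the analysis of the halving algorithm \cite{Lit88}. After the pass, the posterior behaves as if the DNF had width $O(\log M)$. The same accounting along a path of a decision tree proves Theorem~\ref{thm:tree}.

\subsection{Proof overview for the lower bounds}

The lower bounds in Theorems~\ref{thm:cert} and~\ref{thm:dnf} are reductions from Tribes and Threshold. The depth-three function asks whether a sumset contains $k$ given elements. A missing element can be supplied by any of $n/2$ disjoint pairs of variables, and an algorithm with few queries inspects most of these pairs only lightly. We show that it cannot reliably distinguish a missing element from one of $k$ elements whose pair it has overlooked. The change of measure in this proof adapts the reweighting step of the three-phase method \cite{GLX25} to pairs of variables.

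\section{Preliminaries}

Let $\gamma=\log\frac{1-p}{p}$, so that $D_p=(1-2p)\gamma$. Write $t^+=\max\{t,0\}$. For an algorithm and an input $x$, let $\cost(x)$ be the expected number of queries and $\err(x)$ the error probability. Expectation on the fixed input $x$ is denoted by $\E_x$.

We may assume that every coordinate takes both values on the domain $X$, since deleting constant coordinates only improves our bounds. A \emph{prior} is a distribution with full support on $X$. All its posteriors also have full support. By repetition and Markov's inequality, a bounded-error algorithm can be given any smaller constant error and a worst-case query bound, at a constant-factor cost.

We use Ville's inequality: a nonnegative martingale with $G_0=1$ satisfies $\PP(\sup_tG_t\ge e^a)\le e^{-a}$. Integrating over $a\ge0$ gives
\begin{equation}\label{eq:ville}
\E\log\sup_tG_t\le1.
\end{equation}

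Define the \emph{evidence} $W_i(t)$ as $\gamma$ times the difference between the numbers of correct and incorrect answers about coordinate $i$ among the first $t$ queries. All processes stay constant after the algorithm halts.

\begin{lemma}\label{lem:wald}
Fix $x$. If a random variable $\Theta$ satisfies $W_i(t)\le\Theta$ for all $t$, then the expected number of queries to coordinate $i$ is at most $\E_x\Theta/D_p$.
\end{lemma}
\begin{proof}
Each query to $i$ increases $W_i$ by $D_p$ in conditional expectation. The expected number of queries to $i$ among the first $t$ is therefore $\E_xW_i(t)/D_p$. Let $t\to\infty$.
\end{proof}

The next procedure is Wald's sequential test, called \textsc{Asymmetric-Check-Bit} in \cite{GLX25}.

\begin{lemma}\label{lem:check}
For $\epsilon_0,\epsilon_1\in(0,1)$ there is a procedure $\textup{\textsc{Check}}(i,\epsilon_0,\epsilon_1)$ that guesses $x_i$. If $x_i=b$, it errs with probability at most $\epsilon_b$ and makes at most $(\log(1/\epsilon_{1-b})+\gamma)/D_p$ queries in expectation.
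\end{lemma}
\begin{proof}
Query $i$ until, for some $c$, the likelihood ratio of $x_i=c$ against $x_i=1-c$ reaches $1/\epsilon_{1-c}$, and return $c$. The ratio in favor of the wrong value is a martingale, so Ville's inequality bounds the error. The evidence never exceeds $\log(1/\epsilon_{1-b})+\gamma$, so Lemma~\ref{lem:wald} bounds the cost.
\end{proof}

We need a form of the minimax principle that preserves the leading term of the cost.

\begin{lemma}\label{lem:minimax}
Let $K\ge0$ and $R>0$. Suppose that for every prior $\mu$ some algorithm has
\[
\E_{x\sim\mu}\err(x)\le\delta/4
\qquad\text{and}\qquad
\E_{x\sim\mu}(\cost(x)-K)^+\le R.
\]
Then $\N_\delta(f)\le K+4R$.
\end{lemma}
\begin{proof}
To each algorithm of finite cost associate the vector $\phi\in\mathbb{R}_{\ge0}^X$ given by
\[
\phi(x)=\frac{\err(x)}{\delta}+\frac{(\cost(x)-K)^+}{4R}.
\]
Suppose that the convex hull of these vectors misses $(-\infty,1)^X$. A separating hyperplane then gives a distribution $\mu_0$ with $\E_{\mu_0}\phi\ge1$ for every algorithm. The prior $\mu=\frac34\mu_0+\frac14\mathrm{Unif}(X)$ has $\E_\mu\phi\ge3/4$ for every algorithm, whereas the hypothesis provides one with $\E_\mu\phi\le1/2$.

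Hence some finite convex combination is below $1$ in every coordinate. The corresponding mixture of algorithms has error at most $\delta$ and cost at most $K+4R$ on every input.
\end{proof}

Let $\Th^n_k$ be the function that tests whether at least $k$ of $n$ bits equal $1$.

\begin{theorem}[\cite{FRPU94,WGZW24,GLX25}]\label{thm:threshold}
For $1\le k\le(n+1)/2$ we have $\N(\Th^n_k)=\Theta(n\log(2k))$. If $\delta=o(1)$, then $\N_\delta(\Th^n_k)=(1\pm o(1))\,n\log(k/\delta)/D_p$.
\end{theorem}

\section{Certificates}

This section proves Theorems~\ref{thm:general} and~\ref{thm:cert}.

\subsection{The algorithm}

Fix a separating pair $(u,v)$ of weight $B$. For a distribution $\nu$ on $X$, a coordinate $i$ and a bit $b$, define
\[
s_{i,b}(\nu)=\sqrt{\E_{z\sim\nu}\bigl[u_i(z)\one\{z_i=b\}\bigr]\cdot\E_{z\sim\nu}\bigl[v_i(z)\one\{z_i\ne b\}\bigr]},
\qquad
S(\nu)=\sum_{i,b}s_{i,b}(\nu).
\]
The algorithm $\textsc{Settle}(\mu,\tau)$ takes a prior $\mu$ and a threshold $\tau>0$.
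\begin{enumerate}
\item Set $\nu=\mu$.
\item While some pair $(i,b)$ has $s_{i,b}(\nu)>\tau$, take the first such pair, query coordinate $i$ once, and replace $\nu$ by the posterior.
\item Draw $y\sim\nu$ and output $f(y)$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
The following hold for every distribution $\nu$ on $X$.
\begin{enumerate}
\item[(a)] $S(\nu)\le\sqrt B$.
\item[(b)] If $x,y\sim\nu$ are independent, then $\PP(f(x)\ne f(y))\le2\sum_{i,b}s_{i,b}(\nu)^2$.
\item[(c)] If $x\sim\nu$ and $\nu'$ is the posterior after any observation, then $\E\,s_{i,b}(\nu')\le s_{i,b}(\nu)$.
\item[(d)] If the observation is one query to $i$, then $\E\,s_{i,b}(\nu')=2\sqrt{p(1-p)}\,s_{i,b}(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $S(\nu)^2\le\E_\nu\|u\|_1\cdot\E_\nu\|v\|_1$, which proves (a). Taking expectations in Definition~\ref{def:pair} proves (b).

Each of the two factors under the square root keeps its expectation under a Bayesian update. Thus (c) follows from Cauchy--Schwarz.

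For (d), let $P(a)$ be the probability of the answer $a$, and let $P(a\mid c)$ be its probability when $x_i=c$. The answer $a$ multiplies the two factors by $P(a\mid b)/P(a)$ and $P(a\mid1-b)/P(a)$. The expected multiplier of $s_{i,b}$ is therefore $\sum_a\sqrt{P(a\mid0)P(a\mid1)}=2\sqrt{p(1-p)}$.
\end{proof}

\subsection{The cost of one coordinate}

The next lemma limits how far queries to other coordinates can undo the work done on coordinate $i$.

\begin{lemma}\label{lem:key}
Run any algorithm on $x\sim\mu$, and let $\nu_t$ be the posterior after $t$ queries. For each $i$ there is a random variable $Y_i\ge0$ with $\E Y_i\le6$ such that, for all $t$ and $b$,
\[
s_{i,b}(\nu_t)^2\le s_{i,b}(\mu)^2\,e^{Y_i-W_i(t)}.
\]
\end{lemma}
\begin{proof}
Condition on $x_i=c$, and let $\pi_c=\PP_{z\sim\mu}(z_i=c)$. For $z\in X$, let $\ell_t(z)$ be the product of the probabilities, on input $z$, of the answers received up to time $t$ about coordinates \emph{other than} $i$. For $g:X\to\mathbb{R}_{\ge0}$, set
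\[
Z_t=\sum_{z:\,z_i=c}\mu(z)\ell_t(z),
\qquad
G_t[g]=\frac1{Z_t}\sum_{z\in X}\mu(z)\ell_t(z)g(z).
\]

Under the conditioning, $G_t[g]$ is a martingale. Indeed, a query to $i$ leaves it unchanged. For a query to another coordinate, let $Z_{t+1}^a$ and $\ell_{t+1}^a$ be the values after the answer $a$. This answer has conditional probability $Z_{t+1}^a/Z_t$, and $\sum_a\ell_{t+1}^a(z)=\ell_t(z)$. Hence the conditional expectation of $G_{t+1}[g]$ is $G_t[g]$. The initial value is $G_0[g]=\E_\mu g/\pi_c$.

The algorithm's posterior $\nu_t(z)$ is proportional to $\mu(z)\ell_t(z)$ when $z_i=c$, and to $\mu(z)\ell_t(z)e^{-W_i(t)}$ otherwise. Its normalizing constant is at least $Z_t$. Let $g_b=u_i\one\{z_i=b\}$ and $g'_b=v_i\one\{z_i\ne b\}$. One of these is supported on $\{z_i=c\}$ and the other on $\{z_i\ne c\}$. Therefore
\[
s_{i,b}(\nu_t)^2\le e^{-W_i(t)}\,G_t[g_b]\,G_t[g'_b],
\qquad
G_0[g_b]\,G_0[g'_b]=\frac{s_{i,b}(\mu)^2}{\pi_c^2}.
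\]
The required inequality now holds with
\[
Y_i=2\log\frac1{\pi_{x_i}}+\sum_{g\in(g_0,g_1,g'_0,g'_1)}\log\sup_t\frac{G_t[g]}{G_0[g]},
\]
where functions that vanish identically are omitted from the sum. The first term has expectation at most $2\log2$. By \eqref{eq:ville}, each of the other terms has expectation at most $1$.
\end{proof}

\begin{proposition}\label{prop:settle}
For a prior $\mu$, let
\[
K(\mu)=\frac n{D_p}\log\left(1+\frac{S(\mu)^2}{n\delta}\right).
\]
With $\tau=\sqrt{\delta/(16n)}$, the algorithm $\textup{\textsc{Settle}}(\mu,\tau)$ satisfies
\[
\E_{x\sim\mu}\err(x)\le\delta/4
\qquad\text{and}\qquad
\E_{x\sim\mu}(\cost(x)-K(\mu))^+=O(n).
\]
\end{proposition}
\begin{proof}
Let $s_i=s_{i,0}(\mu)+s_{i,1}(\mu)$. Just before any query to $i$, some $s_{i,b}(\nu_t)$ exceeds $\tau$, so Lemma~\ref{lem:key} gives $W_i(t)<2\log(s_i/\tau)+Y_i$. The evidence starts at $0$, changes only at queries to $i$, and changes by $\pm\gamma$. Hence at all times
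\[
W_i(t)\le2\log(1+s_i/\tau)+Y_i+\gamma.
\]
By concavity and the inequality $(1+y)^2\le2(1+y^2)$,
\[
\sum_i2\log\left(1+\frac{s_i}\tau\right)
\le2n\log\left(1+\frac{S(\mu)}{n\tau}\right)
\le D_pK(\mu)+n\log32.
\]
Lemma~\ref{lem:wald} now gives, for every $x$,
\[
\cost(x)\le K(\mu)+\frac1{D_p}\sum_i\bigl(\E_xY_i+\gamma+\log32\bigr).
\]
The last sum is nonnegative and has mean $O(n)$ under $\mu$. This proves the cost bound and shows that the algorithm halts almost surely.

When it halts, $x$ and $y$ are conditionally independent with law $\nu$. By Lemma~\ref{lem:basic}(b), the error probability is at most $4n\tau^2=\delta/4$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The first bound follows from Proposition~\ref{prop:settle}, Lemma~\ref{lem:basic}(a) and Lemma~\ref{lem:minimax}.

For the second, we may assume $B>0$, since otherwise $f$ is constant. Run $\textsc{Settle}(\mu,\tau)$ with $\tau=1/(24\sqrt B)$. By Lemma~\ref{lem:basic}(c) and (d), each query decreases $S(\nu)$ by at least $(1-2\sqrt{p(1-p)})\tau$ in conditional expectation. Since $0\le S(\nu)\le\sqrt B$, the expected number of queries under $\mu$ is $O(\sqrt B/\tau)=O(B)$. The error probability is at most
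\[
2\sum_{i,b}s_{i,b}(\nu)^2\le2\tau S(\nu)\le\frac1{12}.
\]
Apply Lemma~\ref{lem:minimax} with $K=0$ and $\delta=1/3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cert}]
If $f(x)=1$, let $u(x)$ indicate a smallest certificate for $x$ and let $v(x)=0$. If $f(x)=0$, exchange the roles of $u$ and $v$. Since $f$ is total, every $1$-certificate contradicts every $0$-certificate at a common coordinate. Thus $(u,v)$ is separating, with weight $B=\C_0(f)\C_1(f)$. Use the second bound of Theorem~\ref{thm:general} if $B\le n$, and the first otherwise.
\end{proof}

\subsection{The lower bound}

Let $g=\mathrm{OR}_r\circ\mathrm{AND}_s$ be the Tribes function on an $r\times s$ array. We first recall why every algorithm with exact queries and error $1/3$ needs $rs/36$ expected queries on some input.

Place one zero uniformly and independently in each row, and fill the rest of the array with ones. Flipping any zero changes $g$, so the algorithm must query each zero with probability at least $1/3$. The probability that it finds a given zero within its first $\lfloor s/6\rfloor$ queries to that row is at most $1/6$. Each row therefore receives at least $s/36$ queries in expectation.

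\begin{lemma}\label{lem:tribes}
For all $r,s,k\ge1$, $\N(\mathrm{OR}_r\circ\mathrm{AND}_s\circ\mathrm{XOR}_k)=\Omega(rsk\log(1+k))$.
\end{lemma}
\begin{proof}
Consider a noisy algorithm with error $1/3$ and cost at most $T$. Given an input $w$ of $g$, run it on a uniformly random $x$ whose block parities are $w$. Implement each noisy query by returning a fair coin with probability $2p$, and otherwise \emph{exposing} the true bit.

The bits of $x$ can be sampled when they are first exposed. We need to query a bit of $w$ only when the last bit of its block is exposed. This gives an exact-query algorithm for $g$. Hence, for some $w$, the expected number of fully exposed blocks is at least $rs/36$. In particular $T\ge rs/36$, which proves the lemma for bounded $k$.

Condition on $x$ and on the transcript of the noisy algorithm. The exposure events are then independent, and each query fails to expose with probability at least $p/(1-p)=e^{-\gamma}$. Consider the first $t=\lfloor k\log k/(4\gamma)\rfloor$ queries to a block, or all of them if there are fewer. At least $k/2$ bits of the block receive at most $2t/k$ of these queries. Each such bit is left unexposed by them with probability at least $k^{-1/2}$. These queries therefore expose the whole block with probability at most $e^{-\sqrt k/2}$.

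In expectation, at most $T/(t+1)$ blocks receive more than $t$ queries. Thus
\[
\frac{rs}{36}\le rs\,e^{-\sqrt k/2}+\frac T{t+1},
\]
which proves the lemma for large $k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cert}]
Take $k=\lceil ab/n\rceil\le\min\{a,b\}$, $r=\lfloor a/k\rfloor$ and $s=\lfloor b/k\rfloor$. The function in Lemma~\ref{lem:tribes} has $\C_0\le rk\le a$ and $\C_1\le sk\le b$. It uses $rsk\le ab/k\le n$ variables, and we add dummy variables as needed. Finally, $rsk\ge ab/(4k)\ge\min\{ab,n\}/8$. The lemma gives $\Omega(n\log(1+ab/n))$ both when $ab\le n$ and when $ab>n$.
\end{proof}

\section{DNFs and depth-three circuits}

The upper bounds in Theorems~\ref{thm:dnf} and~\ref{thm:three} follow from one statement.

\begin{theorem}\label{thm:cubes}
Let $f$ be a function on $X\subseteq\{0,1\}^n$. Suppose that each $x\in X$ is assigned a subcube $Q(x)\ni x$ from a family of at most $M$ subcubes, where $M\ge3$. Suppose also that $x\in Q(y)$ and $y\in Q(x)$ together imply $f(x)=f(y)$. Then
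\[
\N_\delta(f)\le\frac n{D_p}\log\frac{\log M}\delta+O(n).
\]
\end{theorem}

\subsection{An information bound}

Fix any assignment of subcubes $Q(x)\ni x$ that takes at most $M$ values. For a current posterior $\nu$ and a coordinate $i$, write
\begin{equation}\label{eq:surprise}
\pi_b=\PP_\nu(x_i=b),\qquad
q_b=\PP_\nu\bigl(Q(x)\text{ fixes coordinate $i$ to }b\bigr),\qquad
\zeta=q_0\pi_1+q_1\pi_0.
\end{equation}
We call $\textsc{Check}(i,\epsilon_0,\epsilon_1)$ \emph{careful} if $\epsilon_b\le\pi_{1-b}/8$ for both values of $b$.

\begin{lemma}\label{lem:info}
Let $x$ be drawn from a prior. Suppose that an algorithm makes a bounded number of adaptively chosen careful checks, and let $\zeta_j$ be the value of $\zeta$ just before the $j$-th check. Then $\E\sum_j\zeta_j\le3\log M$.
\end{lemma}
\begin{proof}
Condition on the history before one check, and let $A$ be the value that the check returns. Then $\PP(A=1-b)\ge\frac78\pi_{1-b}$. On the other hand, given any value of $Q(x)$ that fixes coordinate $i$ to $b$, the probability of $A=1-b$ is at most $\frac18\pi_{1-b}$.

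We use the standard inequality $D_{\mathrm{KL}}(P\|P')\ge\sum_a(\sqrt{P(a)}-\sqrt{P'(a)})^2$. For each such value of $Q(x)$, the divergence of the conditional law of $A$ from its unconditional law is at least
\[
\left(\sqrt{7/8}-\sqrt{1/8}\right)^2\pi_{1-b}\ge\frac{\pi_{1-b}}3.
\]
Averaging over $Q(x)$ gives $I(Q(x);A)\ge\zeta/3$. The answers received during the check determine $A$, so they carry at least this much information. By the chain rule, $\frac13\E\sum_j\zeta_j$ is at most the entropy of $Q(x)$, which is at most $\log M$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
Let $u_i(x)$ indicate that $Q(x)$ fixes coordinate $i$, and let $v\equiv1$. If $y\notin Q(x)$, then $x$ and $y$ differ at a coordinate fixed by $Q(x)$. The hypothesis therefore makes $(u,v)$ a separating pair. In the notation of \eqref{eq:surprise}, $s_{i,b}(\nu)^2=q_b\pi_{1-b}$. Put $H=\log M\ge1$ and fix a prior $\mu$. The algorithm has two phases.

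\paragraph{Phase 1.}
For $i=1,\dots,n$, run $\textsc{Check}(i,\pi_1/8,\pi_0/8)$, with $\pi_0,\pi_1$ computed from the current posterior. By Lemma~\ref{lem:check}, each check has expected cost at most
\[
\frac1{D_p}\sum_b\pi_b\left(\log\frac8{\pi_b}+\gamma\right)\le\frac{\log16+\gamma}{D_p}.
\]
The number $T_1$ of queries in this phase thus has mean $O(n)$.

Let $\nu$ be the posterior at the end of the phase. Apply Lemma~\ref{lem:basic}(c) to the observations made from the start of the $i$-th check onward. This gives $\E[s_{i,0}(\nu)+s_{i,1}(\nu)]\le\E\sqrt{2\zeta_i}$. By Cauchy--Schwarz and Lemma~\ref{lem:info},
\begin{equation}\label{eq:S}
\E\,S(\nu)\le\sqrt{6nH}.
\end{equation}

\paragraph{Phase 2.}
Run the algorithm of Proposition~\ref{prop:settle} with prior $\nu$, and let $\cost_\nu(x)$ be its cost. Given the answers of Phase~1, the input has law $\nu$. Hence the average error is at most $\delta/4$.

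Let $K=\frac n{D_p}\log(1+H/\delta)$. The inequalities $1+yz\le(1+y)(1+z)$ and $\log(1+y^2)\le2y$, valid for $y,z\ge0$, give
\[
K(\nu)\le K+\frac{2n}{D_p}\cdot\frac{S(\nu)}{\sqrt{nH}}.
\]
The cost of the two phases together therefore satisfies
\[
\E_{x\sim\mu}(\cost(x)-K)^+
\le\E T_1+\frac{2n}{D_p}\cdot\frac{\E\,S(\nu)}{\sqrt{nH}}+\E(\cost_\nu(x)-K(\nu))^+
=O(n),
\]
by \eqref{eq:S} and Proposition~\ref{prop:settle}. Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:dnf} and~\ref{thm:three}]
List the terms of a DNF as subcubes, and append the whole cube to the list. Let $Q(x)$ be the first member of the list that contains $x$. If $x\in Q(y)$ and $y\in Q(x)$, then $x$ and $y$ have the same first member, so the DNF has the same value on both. Theorem~\ref{thm:cubes} applies with $M+1$ subcubes. For a CNF, apply this to the negation.

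A depth-three circuit with top fan-in at most $k$ is a function of at most $k$ DNFs or CNFs. Let $Q(x)$ be the intersection of the subcubes that they assign to $x$. This takes at most $(M+1)^k$ values and satisfies the hypothesis of Theorem~\ref{thm:cubes}. The resulting bound is $O(n\log(k\log M))$.
\end{proof}

The same argument finds the first satisfied term of a DNF within the bound of Theorem~\ref{thm:dnf}.

\subsection{Lower bound for depth two}

\begin{lemma}\label{lem:hash}
Let $3\le M\le2^n$, $\delta\le1/6$ and $L=\log\frac{\log M}\delta$. There are an integer $1\le k\le(n+1)/2$ with $\log(k/\delta)\ge L-\log(6L)$ and a monotone CNF $f$ with at most $M$ clauses such that $\N_\delta(f)\ge\N_{2\delta}(\Th^n_k)$.
\end{lemma}
\begin{proof}
Let $k=\max\{1,\lfloor\log M/(3L)\rfloor\}$. Since $L>1$, we have $k\le(n+1)/2$. Also $k\ge\log M/(6L)$, which gives the stated inequality.

Split the variables as evenly as possible into $b=\min\{n,\lceil k^2/\delta\rceil\}$ blocks. Let $f(x)=1$ if at least $k$ blocks contain a $1$. Equivalently, for every choice of $k-1$ blocks, some variable outside them equals $1$. This is a CNF with $\binom b{k-1}$ clauses. If $k=1$, it has one clause. Otherwise $k\le\log M/(3L)$ and $b\le2k^2/\delta\le e^{3L}$, so it has at most $e^{3Lk}\le M$ clauses.

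To compute $\Th^n_k$, permute the input uniformly at random and evaluate $f$. If the input has fewer than $k$ ones, then $f=0$. Otherwise fix $k$ of its ones. Any two of them land in the same block with probability at most $(\lceil n/b\rceil-1)/(n-1)$. This is at most $1/b$, and it is zero if $b=n$. Hence $f=1$ with probability at least $1-\delta$.
\end{proof}

If $\delta=o(1)$, then $L\to\infty$, and Theorem~\ref{thm:threshold} gives $\N_\delta(f)\ge(1-o(1))nL/D_p$. The negation of $f$ is a DNF with the same complexity. This completes the proof of Theorem~\ref{thm:dnf}. Taking $\delta=1/6$ instead gives $\N(f)=\Omega(n\log\log M)$, which is one of the two lower bounds needed for Theorem~\ref{thm:three}.

\subsection{Lower bound for depth three}

On the $2m$ variables $a_s,b_s$, $s\in\mathbb{Z}_m$, define
\[
F_{m,k}(a,b)=\bigwedge_{j=1}^k\ \bigvee_{s\in\mathbb{Z}_m}(a_s\wedge b_{j-s}).
\]
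If $a$ and $b$ are viewed as subsets of $\mathbb{Z}_m$, this asks whether their sumset contains $1,\dots,k$.

\begin{proposition}\label{prop:sumset}
If $k\ge2$ and $m\ge100k^2$, then $\N(F_{m,k})=\Omega(m\log k)$.
\end{proposition}
\begin{proof}
It suffices to rule out an algorithm that has error at most $1/100$ and always makes at most $m\log k/(2\gamma)$ queries. A transcript $\omega$ of this algorithm includes its random choices and its output.

\paragraph{Change of measure.}
Call $\{a_s,b_{j-s}\}$ the pair $(j,s)$. It is \emph{light} in $\omega$ if its two variables receive at most $\log k/\gamma$ queries in total. For fixed $j$ the $m$ pairs are disjoint, so at least $m/2$ of them are light.

Let $\ell_{j,s}(\omega)$ be the likelihood ratio of the answers about this pair when both variables are $1$, against both being $0$. A light pair has $\ell_{j,s}\ge1/k$. Hence
\[
g_{j,s}(\omega)=\frac{\one\{(j,s)\text{ is light}\}}{k\,\ell_{j,s}(\omega)}
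\]
lies in $[0,1]$. Suppose that an input $z$ is zero on the pair $(j,s)$, and let $z'$ be obtained by setting both variables to $1$. Then
\begin{equation}\label{eq:change}
\PP_{z'}(\omega)\,g_{j,s}(\omega)=\frac1k\,\PP_z(\omega)\,\one\{(j,s)\text{ is light}\}.
\end{equation}

\paragraph{Hard distribution.}
Choose $s_1,\dots,s_k\in\mathbb{Z}_m$ uniformly and independently. For $J\subseteq[k]$, let $x^J$ be the input whose ones are the variables of the pairs $(j,s_j)$ with $j\in J$. Let $\PP_J$ and $\E_J$ refer to this choice together with a run on $x^J$.

We always have $F_{m,k}(x^{[k]})=1$. On the other hand, $F_{m,k}(x^{[k]\setminus j})=0$ unless $s_{j'}+j''-s_{j''}=j$ for some $j'\ne j''$. This has probability at most $k^2/m\le1/100$. Therefore
\begin{equation}\label{eq:reject}
\PP_{[k]}(\text{reject})\le0.01,
\qquad
\PP_{[k]\setminus j}(\text{reject})\ge0.98\quad\text{for every }j.
\end{equation}

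\paragraph{Comparing the two cases.}
Put $h_J=\sum_{j\in J}g_{j,s_j}$. Fix $j\in J$ and all $s_{j'}$ with $j'\ne j$. At most $2k$ values of $s_j$ make the pair $(j,s_j)$ overlap the other pairs. For the remaining values, \eqref{eq:change} applies with $z=x^{J\setminus j}$. Hence $\E_J\,g_{j,s_j}\le1/k+2k/m$. It follows that $\E_Jh_J\le2$ and $\PP_J(h_J>8)\le1/4$.

Since every $g_{j,s}$ is at most $1$, we always have $\sum_jg_{j,s_j}\one\{h_{[k]\setminus j}\le8\}\le9$. Consequently,
\begin{align*}
\PP_{[k]}(\text{reject})
&\ge\frac19\sum_{j=1}^k\E_{[k]}\bigl[g_{j,s_j}\one\{\text{reject},\ h_{[k]\setminus j}\le8\}\bigr]\\
&\ge\frac19\sum_{j=1}^k\frac1k\left(\frac12-\frac{2k}m\right)\PP_{[k]\setminus j}\bigl(\text{reject},\ h_{[k]\setminus j}\le8\bigr)\\
&\ge\frac19\cdot0.48\cdot(0.98-0.25)>0.03.
\end{align*}
For the second step, fix $\omega$ and all $s_{j'}$ with $j'\ne j$. These determine the indicator. Then sum \eqref{eq:change} over the at least $m/2-2k$ values of $s_j$ whose pair is light and overlaps no other pair. The conclusion contradicts \eqref{eq:reject}.
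\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:three}]
Let $m=\lfloor n/2\rfloor$ and $k'=\min\{k,\lfloor\sqrt m/10\rfloor\}$. The formula $F_{m,k'}$ has top fan-in at most $k$ and middle fan-in $m\le M$. Since $k\le n$, Proposition~\ref{prop:sumset} gives $\N(F_{m,k'})=\Omega(n\log k)$. The larger of this bound and the $\Omega(n\log\log M)$ bound above is $\Omega(n\log k+n\log\log M)$. For $k=n$, the formula is monotone, has $2mk'=O(n^{3/2})$ leaves, and requires $\Omega(n\log n)$ queries.
\end{proof}

\section{Decision trees}

We prove Theorem~\ref{thm:tree} by simulating an optimal tree. The simulation may misread many bits and reach the wrong leaf. It only has to avoid contradicting one monochromatic subcube that contains the input.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $d=\D(f)$, which we may assume is positive, and let $H=\log M$. Fix a tree of depth $d$ for $f$ that never repeats a variable on a path. Assign to each $x$ a subcube $Q(x)\ni x$ from the cover, and fix a prior $\mu$.

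Walk down the tree. At a node that reads coordinate $i$, compute $\pi_b$ and $q_b$ as in \eqref{eq:surprise}. Run $\textsc{Check}(i,\epsilon_0,\epsilon_1)$ with
\[
\epsilon_b=\frac{\pi_{1-b}}{8(1+dq_b/\delta)},
\]
and follow the edge given by its result. At a leaf, output the label. All these checks are careful.

\paragraph{Error probability.}
Given the history, a check misreads a coordinate fixed by $Q(x)$ with probability at most $\sum_bq_b\epsilon_b\le\delta/(8d)$. So, with probability at least $1-\delta/8$, no check does this. In that case the subcube of the leaf intersects $Q(x)$. The function $f$ is total and constant on both subcubes, so the output is $f(x)$.

\paragraph{Expected number of queries.}
Given the history and an input with $x_i=b$, Lemma~\ref{lem:check} bounds the expected cost of a check by
\[
\frac1{D_p}\left(\log\frac8{\pi_b}+\log\Bigl(1+\frac{dq_{1-b}}\delta\Bigr)+\gamma\right)
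\le\frac{\log(1+H/\delta)}{D_p}+\frac1{D_p}\left(\log\frac8{\pi_b}+\frac{dq_{1-b}}H+\gamma\right).
\]
The expression in the last parentheses is nonnegative. Its average over $b\sim\pi$ is at most $\log16+d\zeta/H+\gamma$. There are at most $d$ checks. With $K=\frac d{D_p}\log(1+H/\delta)$, Lemma~\ref{lem:info} therefore gives
\[
\E_{x\sim\mu}(\cost(x)-K)^+\le\frac d{D_p}(\log16+3+\gamma)=O(d).
\]
The theorem follows from Lemma~\ref{lem:minimax}.
\end{proof}

\end{document}
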